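# SHARP BOUNDS ON THE NUMBER OF INNER ITERATIONS IN THE WARM-STARTED GENERAL NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general Newton method approximates the inverse Jacobian matrix by $n_k$ inner Schulz iterations. Lužanin and Rapajić observed that it pays to start them from the matrix of the previous outer step. We find how large $n_k\ge2$ must then be, as a nonincreasing function of $t=\|F(x^k)\|$, for all runs with sufficiently good initial data to converge $q$-quadratically. For each $C^2$ system with a simple root $x^*$ such that $F''(x^*)(v,v)\neq0$ for all $v\ne0$, the threshold is $\frac12\log_2\ln(1/t)-O(1)$. Below it, some runs have $q$-order one. Whenever $F''(x^*)\ne0$, no sequence $n_k\ge2$ fixed in advance guarantees more than $q$-superlinear convergence. Over all $C^2$ systems with a simple root the threshold is $\log_2\ln(1/t)-O(1)$. With a leading constant less than one, there is a scalar $C^2$ equation on which $q$-order one occurs for an open set of initial data.

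*Mathematics Subject Classification.* 65H10.

*Key words and phrases.* general Newton method, Schulz iteration, warm start, $q$-order of convergence, lower bound.

## 1 Introduction

We study iterative methods for a system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n. \tag{1}$$

The following *basic assumptions* hold throughout: $F(x^*)=0$, $F$ is of class $C^1$ near $x^*$, the matrix $F'(x^*)$ is nonsingular, and $\|F'(x)-F'(x^*)\|=O(\|x-x^*\|)$. We use the Euclidean norm and the induced matrix norm.

Under these assumptions the Newton method

$$x^{k+1}=N(x^k),\qquad N(x)=x-F'(x)^{-1}F(x),$$

is locally $q$-quadratically convergent. Dembo, Eisenstat and Steihaug [2] showed that this rate survives when the linear systems are solved with relative residual $O(\|F(x^k)\|)$.

Linear systems can be avoided altogether by means of the Schulz iteration [9]

$$X^{(j+1)}=X^{(j)}\,[\,2I-F'(x^k)X^{(j)}\,],\qquad j=0,1,2,\dots \tag{2}$$

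The best known method of this kind is due to Ulm [10]. Hald [4] obtained it as a variant of a method of Moser [7].

**Algorithm 1: Ulm method (U)** [1967]

Take $x^0\in\mathbb R^n$ and $H_{-1}\in\mathbb R^{n\times n}$. For $k=0,1,2,\dots$

Step 1: put $H_k=H_{k-1}[2I-F'(x^k)H_{k-1}]$.

Step 2: put $x^{k+1}=x^k-H_kF(x^k)$.

This method has $r$-order at least two when $F'$ is Lipschitz continuous; see [3, 4, 8, 10]. An $r$-order does not compare consecutive errors, as a $q$-order does [1]. We ask how many iterations (2) per step are needed to guarantee the $q$-quadratic convergence of the Newton method.

The nearest lower bounds we know of concern variable metric methods. Yuan [11] showed that their $q$-order can be arbitrarily close to one. Liu, Li and Wen [5] constructed a smooth strongly convex function on which a BFGS run has $q$-order exactly one. Our runs, like theirs, follow a near cancellation with a slow step. In [5, 11] the function is built to fit the run. Our main lower bounds hold for every given $C^2$ system with $F''(x^*)\ne0$, and for generic systems they are matched by an upper bound.

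## 2 The general Newton method and its warm-started form

Lužanin and Rapajić [6] introduced the following method.

**Algorithm 2: Modified general Newton method (MGN)**

Take $x^0\in\mathbb R^n$. For $k=0,1,2,\dots$

Step 1: take $X^{(0)}$ for which $C=I-F'(x^k)X^{(0)}$ has norm less than one, perform $n_k$ iterations (2), and put $H_k=X^{(n_k)}$.

Step 2: put $x^{k+1}=x^k-H_kF(x^k)$.

They proved local $q$-superlinear convergence for $n_k\to\infty$, and $q$-quadratic convergence for $n_k$ obtained by rounding $\ln\|F(x^k)\|/\ln\|C\|$. For a fixed matrix $C$, the latter choice depends on the residual only.

For fixed $C$ the correct size of $n_k$ is easy to find. Write

$$\ell(t)=\ln(1/t).$$

The relative residual of the linear system is at most $\|C\|^{2^{n_k}}$, so $\log_2\ell(\|F(x^k)\|)+O(1)$ inner iterations suffice by [2]. For $C=\frac12I$ this number is also necessary, on every system, because

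$$x^{k+1}-x^*=2^{-2^{n_k}}(x^k-x^*)+O(\|x^k-x^*\|^2).$$

In the last experiment of [6] the inner iteration starts from the previous matrix. The method then behaves much like the Newton method, and the influence of $X^{(0)}$ is proposed there for further study. This is the method we analyse.

**Algorithm 3: Warm-started general Newton method (WGN)**

Take $x^0\in\mathbb R^n$ and $H_{-1}\in\mathbb R^{n\times n}$. For $k=0,1,2,\dots$

Step 1: choose $n_k\ge2$, perform $n_k$ iterations (2) from $X^{(0)}=H_{k-1}$, and put $H_k=X^{(n_k)}$.

Step 2: put $x^{k+1}=x^k-H_kF(x^k)$.

We always require $n_k\ge2$, so Algorithm 1 itself is not treated. A run stops if it reaches $x^*$, and is then counted as $q$-quadratically convergent. A *$\delta$-run* is a run of Algorithm 3 with

$$\|x^0-x^*\|\le\delta,\qquad \|I-H_{-1}F'(x^0)\|\le\delta .$$

A run has *$q$-order one* if it converges to $x^*$, never stops, and

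$$\liminf_{k\to\infty}\frac{\ln\|x^{k+1}-x^*\|}{\ln\|x^k-x^*\|}=1 .$$

Such a run satisfies no estimate $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{1+a})$ with $a>0$.

A *rule* is a nonincreasing function $\nu:(0,\infty)\to\{2,3,\dots\}$. A run *follows* $\nu$ if $n_k=\nu(\|F(x^k)\|)$ for every $k$. The two conditions that decide the $q$-order are

$$\nu(t)\ge\tfrac12\log_2\ell(t)-O(1)\qquad(t\to0), \tag{3}$$

$$\nu(t)\ge\log_2\ell(t)-O(1)\qquad(t\to0). \tag{4}$$

Section 3 contains the upper bounds. In Section 4 we show that (3) is necessary on every $C^2$ system with $F''(x^*)\ne0$. In Section 5 we show that (4) is necessary if only the basic assumptions are known.

## 3 Local convergence

From now on $x^*=0$. Put

$$p_k=2^{n_k},\quad D_k=I-H_{k-1}F'(x^k),\quad E_k=I-H_kF'(x^k),\quad a_k=\|x^k\|,\quad b_k=\|E_k\|,$$

and $G(x,y)=I-F'(x)^{-1}F'(y)$. Each iteration (2) squares $I-X^{(j)}F'(x^k)$, and $H_k=(I-E_k)F'(x^k)^{-1}$. Algorithm 3 is therefore equivalent to

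$$E_k=D_k^{p_k},\qquad x^{k+1}=E_kx^k+(I-E_k)N(x^k),\qquad D_{k+1}=E_k+(I-E_k)G(x^k,x^{k+1}). \tag{5}$$

By the basic assumptions there is $L\ge1$ such that $\|N(x)\|\le L\|x\|^2$ and $\|G(x,y)\|\le L(\|x\|+\|y\|)$ near $0$. The first lemma is the usual argument for Algorithm 1.

**Lemma 1** *If $\delta$ is small, every $\delta$-run satisfies $\|D_k\|\le\sqrt\delta$, $a_{k+1}\le a_k/2$ and*

$$a_{k+1}\le b_ka_k+2La_k^2,\qquad \|D_{k+1}\|\le b_k+3La_k . \tag{6}$$

*It converges $q$-superlinearly and with $r$-order at least two.*

**Proof.** Suppose $a_k\le\delta$ and $\|D_k\|\le\sqrt\delta$. Then $b_k\le\delta^2$, and (5) gives the first inequality in (6), hence $a_{k+1}\le a_k/2$. The second inequality follows, and it gives $\|D_{k+1}\|\le\delta^2+3L\delta\le\sqrt\delta$. This completes an induction.

By (6), the numbers $c_k=b_k+3La_k$ satisfy $c_{k+1}\le c_k^4+c_k^2\le2c_k^2$ and $a_{k+1}\le c_ka_k$. This proves the last statement. $\square$

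The matrix $C$ of step $k$ equals $F'(x^k)D_kF'(x^k)^{-1}$. So, for small $\delta$, every $\delta$-run meets the condition $\|C\|<1$ of Algorithm 2.

We say that $F$ has *finite type* if $\|N(x)\|\ge\|x\|^m$ near $0$ for some $m\ge2$. If $F$ is of class $C^2$ and $B=\frac12F'(0)^{-1}F''(0)$, Taylor's formula gives

$$N(x)=B(x,x)+o(\|x\|^2),\qquad G(x,y)=2B(x-y,\cdot)+o(\|x\|+\|y\|). \tag{7}$$

Hence a $C^2$ mapping has finite type, with $m=3$, whenever

$$F''(x^*)(v,v)\ne0\quad\text{for all }v\neq0. \tag{8}$$

Condition (8) is generic, since it holds when the resultant of these $n$ quadratic forms is nonzero.

**Theorem 1** *Let $\nu$ be a rule and let $\delta$ be sufficiently small.*

*(a) If (4) holds, every $\delta$-run following $\nu$ satisfies $a_{k+1}\le3La_k^2$ for all $k$.*

*(b) If (3) holds and $F$ has finite type, every $\delta$-run following $\nu$ satisfies $a_{k+1}\le3La_k^2$ for all $k$, with at most one exception.*

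*In both cases these runs converge $q$-quadratically.*

**Proof.** Put $l_k=\ell(a_k)\ge\ell(\delta)$. Note that $\ell(\|F(x)\|)/\ell(\|x\|)\to1$ as $x\to0$.

(a) We have $p_k\ge c\,l_k$ with $c>0$ independent of small $\delta$. Thus $b_k\le\delta^{cl_k/2}\le a_k$, and (6) applies.

(b) Now $p_k\ge c\sqrt{l_k}$, so

$$b_k\le\exp\big(-\tfrac c2\,\ell(\delta)\sqrt{l_k}\big),\qquad a_k\le\exp\big(-\sqrt{\ell(\delta)}\sqrt{l_k}\big).$$

For small $\delta$, (6) gives $\|D_{k+1}\|\le\exp(-c^{-1}m(m+1)\sqrt{l_k})$. Since $p_{k+1}\ge c\sqrt{l_k}$ as well,

$$b_{k+1}\le a_k^{m(m+1)} .$$

Suppose that $a_{k+1}\ge a_k^{m+1}$, and write $a=a_{k+1}$. Then $b_{k+1}\le a^m$, so (5) and (6) give

$$a^{m+1}\le(1-a^m)a^m-a^{m+1}\le a_{k+2}\le3La^2 .$$

The left inequality says that the supposition holds again at $k+1$.

Let $k_0$ be the first index at which the supposition holds, with $k_0=\infty$ if there is none. By induction the required estimate holds for all $k>k_0$. For $k<k_0$ we have $a_{k+1}<a_k^{m+1}\le a_k^2$. $\square$

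Part (a) is the inexact Newton argument of [2]. The factor $\frac12$ in (b) appears because the inner iterations of two consecutive outer steps act together. One might expect to gain more from three or more steps. The next section shows that this is impossible.

## 4 Lower bounds for a given system

We construct runs in which the two terms of $x^{k+1}$ in (5) almost cancel at prescribed times. Along these runs $D_k^{-1}$ stays close to a multiple of a projection of rank one. The next lemma shows that one step preserves this property.

**Lemma 2** *For every $M\ge1$ there are $K,\eta_*>0$ with the following property. Let $P$ be a real projection of rank one with $\|P\|\le M$. Let $D$ be a real nonsingular matrix with $\|\sigma D^{-1}-P\|\le\eta\le\eta_*$ for some real $\sigma\ne0$. Let $p\ge4$ be even and $E=D^p$.*

*(a) $E$ has a unique eigenvalue $\tau$ of least modulus. It is simple and positive, and its spectral projection $P'$ satisfies*

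$$\|P'-P\|\le K\eta,\qquad\|\tau E^{-1}-P'\|\le\eta^3,\qquad\big|\ln\tau-p\ln|\sigma|\big|\le p/4 .$$

*(b) If $\|W\|\le M$ and $\theta=1+\operatorname{tr}(P'W)$ satisfies $\frac12\le|\theta|\le2$, then $E+\tau W$ is nonsingular and*

$$\|\theta\tau(E+\tau W)^{-1}-P'\|\le\eta^2 .$$

**Proof.** All implied constants depend only on $M$.

(a) Put $Z=\sigma D^{-1}$. The resolvent $(zI-P)^{-1}=P/(z-1)+(I-P)/z$ is $O(1)$ on the circle $|z-1|=\frac12$. So the spectral projection $P'$ of $Z$ for this circle equals $P+O(\eta)$ and has rank one.

Write $Z=\mu P'+T$, where $\mu$ is real and $P'T=TP'=0$. Since $(\mu-1)P'=(Z-P')P'$ and $T=(Z-P')(I-P')$, we have $\mu=1+O(\eta)$ and $T=O(\eta)$. With $\tau=(\sigma/\mu)^p$,

$$\tau E^{-1}=P'+(T/\mu)^p .$$

For small $\eta_*$ the last term has norm at most $\|T/\mu\|^4\le\eta^3$, and $|\ln\mu|\le\frac14$. This proves (a).

(b) Put $Y=\tau E^{-1}=P'+O(\eta^3)$, so that $E+\tau W=E(I+YW)$. Since $P'$ has rank one, $P'WP'=(\theta-1)P'$. Hence

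$$(I+P'W)^{-1}=I-P'W/\theta=O(1),\qquad (I+P'W)^{-1}P'=P'/\theta .$$

Therefore $I+YW$ is nonsingular, and $\tau(E+\tau W)^{-1}=(I+YW)^{-1}Y=P'/\theta+O(\eta^3)$. $\square$

In the main lemma, $S$ is the set of cancellation times. We solve (5) forwards for the matrices and backwards for the points, in the manner of the Lyapunov–Perron construction of stable manifolds.

**Lemma 3** *Let $F$ be of class $C^2$ with $F''(x^*)\ne0$. There is $d_*$, depending only on $F$, with the following property. Let $d\ge d_*$, let $n_k\ge2$ be arbitrary integers, and let $S$ be an infinite set of nonnegative integers. Put*

$$d_{-1}=d,\qquad d_k=2^{n_k}d_{k-1},\qquad s(k)=\min\{s\in S:s\ge k\}.$$

*Then there is an $e^{-d/4}$-run with these $n_k$ that never stops and satisfies*

$$\ell(a_k),\ \ell(\|F(x^k)\|)\ \in\ [\tfrac12d_{s(k)},\,2d_{s(k)}]\qquad\text{for all }k, \tag{9}$$

$$a_{k+1}\ge e^{-2d_k}a_k\qquad\text{for }k\notin S. \tag{10}$$

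**Proof.** Here $o(1)$ denotes a quantity that tends to zero as $d\to\infty$, uniformly in $k$, in $\{n_k\}$, in $S$ and on the set $\mathcal X$ defined below.

*Step 1: the set $\mathcal X$.* Since $B$ is symmetric and nonzero, there are vectors $v,w$ with $w^Tv=1$ and $w^TB(v,v)\ne0$. Replacing $(v,w)$ by $(\lambda v,w/\lambda)$, we arrange that $w^TB(v,v)=-1$. Put $P=vw^T$ and $A=I+2PB(v,\cdot)$. Then

$$A^2=I,\qquad u+PB(u,u)=Ah+PB(h,h)\quad\text{for }u=v+h. \tag{11}$$

Fix $0<r\le\|v\|/2$ so small that

$$\|APB(h,h)\|\le r/2,\qquad|2w^TB(h,v)|\le\tfrac14\qquad\text{for }\|h\|\le r. \tag{12}$$

Let $U$ be the closed ball of radius $r$ about $v$, and put

$$\rho_k=\exp\Big(-0.9\,d_{s(k)}+1.1\sum_{k\le j<s(k)}d_j\Big).$$

Since $d_{j+1}\ge4d_j$, the sum is at most $d_{s(k)}/3$. Thus $\rho_k\le\exp(-0.53\,d_{s(k)})$, and consequently

$$\rho_{k+1}\le e^{-2.1d_k}\ \text{ for all }k,\qquad \rho_k=e^{1.1d_k}\rho_{k+1}\le e^{-2.1d_k}\ \text{ for }k\notin S. \tag{13}$$

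Let $\mathcal X$ consist of all families $\big((y_k)_{k\ge0},(u_k)_{k\in S}\big)$ with $\|y_k\|\le\rho_k$ and $u_k\in U$. It is convex, and compact in the product topology.

*Step 2: the matrices.* For a point of $\mathcal X$ define

$$D_0=e^{-d}P+e^{-d/2}(I-P),\qquad E_k=D_k^{p_k},\qquad D_{k+1}=E_k+(I-E_k)G(z_k,y_{k+1}).$$

Here $z_k=y_k$ for $k\notin S$ and $z_k=\tau_ku_k$ for $k\in S$, where $\tau_k$ is the eigenvalue of $E_k$ of least modulus. We claim that these objects are well defined and that

$$E_k=o(1),\qquad\tau_kE_k^{-1}=P+o(1),\qquad\ln\tau_k=-(1+o(1))\,d_k. \tag{14}$$

We use Lemma 2 with $M=1+\|P\|+2\max_{u\in U}\|B(u,\cdot)\|$. Put $\eta_0=(1+\|P\|)e^{-d/2}$ and $\eta_{k+1}=\eta_k^2$. We show by induction that there are numbers $\sigma_k\ne0$ and projections $P_k$ of rank one such that

$$\|D_k\|\le e^{-d/4},\qquad\|\sigma_kD_k^{-1}-P_k\|\le\eta_k,$$

$$\|P_k-P\|\le K\sum_{0\le j<k}\eta_j,\qquad\Big|\frac{\ln|\sigma_k|}{d_{k-1}}+1\Big|\le\sum_{0\le j<k}\frac1{d_{j-1}} .$$

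Both sums are $o(1)$. For $k=0$ take $\sigma_0=e^{-d}$ and $P_0=P$.

Assume the four bounds at $k$. Lemma 2(a) gives $\tau_k$, a projection $P_{k+1}=P'$, and (14) at $k$. Put $W_k=\tau_k^{-1}(I-E_k)G(z_k,y_{k+1})$. By (7), (13) and (14),

$$W_k=o(1)\quad(k\notin S),\qquad W_k=2B(u_k,\cdot)+o(1)\quad(k\in S).$$

So $\|W_k\|\le M$. The number $\theta_k=1+\operatorname{tr}(P_{k+1}W_k)$ equals $1+o(1)$ in the first case and $-1+2w^TB(u_k-v,v)+o(1)$ in the second. By (12), $\frac12\le|\theta_k|\le2$.

Put $\sigma_{k+1}=\theta_k\tau_k$. Lemma 2 gives the second and third bounds at $k+1$. The other two follow from

$$\|D_{k+1}\|\le e^{-d}+M\tau_k,\qquad\Big|\frac{\ln|\sigma_{k+1}|}{d_k}-\frac{\ln|\sigma_k|}{d_{k-1}}\Big|\le\frac{\ln2+p_k/4}{d_k}\le\frac1{d_{k-1}} .$$

This proves the claim. Each $\tau_k$ is a simple eigenvalue, so $\tau_k$, $z_k$ and $E_k$ are continuous functions of finitely many coordinates on $\mathcal X$.

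*Step 3: a fixed point.* Let

$$R_k=E_kz_k+(I-E_k)N(z_k)-y_{k+1}.$$

Define a continuous mapping on $\mathcal X$ by

$$\tilde y_k=y_k-E_k^{-1}R_k\quad(k\notin S),$$

$$\tilde y_k=z_k,\qquad\tilde u_k=u_k-\tau_k^{-1}AE_k^{-1}R_k\quad(k\in S).$$

We check that it maps $\mathcal X$ into itself for large $d$.

Let $k\notin S$. Then $\tilde y_k=E_k^{-1}\big(y_{k+1}-(I-E_k)N(y_k)\big)$, and $\|E_k^{-1}\|\le\frac12e^{1.1d_k}$ by (14). Using (13),

$$\|\tilde y_k\|\le\tfrac12e^{1.1d_k}\big(\|y_{k+1}\|+2L\|y_k\|^2\big)\le\tfrac12e^{1.1d_k}\|y_{k+1}\|+\tfrac12\|y_k\|\le\rho_k. \tag{15}$$

Let $k\in S$. Then $\|\tilde y_k\|=\tau_k\|u_k\|\le e^{-0.9d_k}=\rho_k$. By (7), (13) and (14),

$$\tau_k^{-1}E_k^{-1}R_k=u_k+\tau_kE_k^{-1}\,\frac{(I-E_k)N(\tau_ku_k)-y_{k+1}}{\tau_k^2}=u_k+PB(u_k,u_k)+o(1).$$

With $h=u_k-v$, (11) gives $\tilde u_k-v=-APB(h,h)+o(1)$. Hence $\tilde u_k\in U$ by (12).

By the Schauder–Tychonoff theorem, a continuous mapping of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point. At a fixed point of our mapping, $z_k=y_k$ and $R_k=0$ for all $k$. So $x^k=y_k$ and the matrices $D_k$ satisfy (5). They form the run that starts from $x^0=y_0$ and $H_{-1}=(I-D_0)F'(y_0)^{-1}$, and this is an $e^{-d/4}$-run.

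*Step 4: the estimates.* For $s\in S$ we have $a_s=\tau_s\|u_s\|\ge e^{-1.1d_s}$. The sequence $a_k$ is nonincreasing by Lemma 1, so

$$e^{-1.1d_{s(k)}}\le a_k\le\rho_k\le e^{-0.53d_{s(k)}} .$$

Since $\ell(\|F(x^k)\|)=\ell(a_k)+O(1)$, this gives (9). Finally, (15) with $\tilde y_k=y_k$ gives $a_k\le e^{1.1d_k}a_{k+1}$ for $k\notin S$, which implies (10). $\square$

We first apply the lemma to sequences $\{n_k\}$ fixed in advance. For the warm start, the $q$-superlinear convergence of [6, Corollary 1] admits no quantitative improvement, however fast $n_k$ grows.

**Theorem 2** *Let $F$ be of class $C^2$ with $F''(x^*)\ne0$. Let $n_k\ge2$ be any sequence, and let $\omega$ be a positive function with $\omega(t)\to0$ as $t\to0$. For every $\delta>0$ there is a $\delta$-run with these $n_k$ that converges to $x^*$, never stops, and satisfies*

$$a_{k+1}\ge\omega(a_k)\,a_k\quad\text{for infinitely many }k.$$

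*In particular, there is a $\delta$-run of $q$-order one.*

**Proof.** Take $d\ge d_*$ with $e^{-d/4}\le\delta$. This fixes all $d_k$. Put $s_0=0$, and choose $s_{i+1}>s_i+1$ so large that

$$\omega(t)\le\exp(-2d_{s_i+1})\quad\text{for all }t\le\exp(-\tfrac12d_{s_{i+1}}).$$

Apply Lemma 3 with $S=\{s_0,s_1,\dots\}$. By (9) and (10), the inequality holds at each $k=s_i+1$. For the last statement take $\omega(t)=1/\ell(t)$ near $0$. $\square$

When $n_k$ depends on the residual, the iteration is discontinuous. We deal with this by choosing the numbers $n_k$ first, so that the rule is constant on the intervals in (9).

**Theorem 3** *Let $F$ be of class $C^2$ with $F''(x^*)\ne0$, and let $\nu$ be a rule for which (3) fails. For every $\delta>0$ there is a $\delta$-run that follows $\nu$ and has $q$-order one.*

**Proof.** A bounded rule is constant near $0$, and then Theorem 2 applies. So let $\nu$ be unbounded. The function $\psi(l)=\nu(e^{-l})$ is nondecreasing and tends to infinity. The failure of (3) means that

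$$\liminf_{l\to\infty}4^{\psi(l)}/l=0 .$$

Take $d\ge d_*$ with $e^{-d/4}\le\delta$, and let $S=\{1,3,5,\dots\}$. Given $d_{2i-1}$, let $j_i$ be the least integer $j\ge2$ such that

$$\psi(2\cdot4^jd_{2i-1})\le j .$$

Such an integer exists: choose $l$ with $2\cdot4^{\psi(l)}d_{2i-1}\le l$ and take $j=\psi(l)$. Put $n_{2i}=n_{2i+1}=j_i$, so that $d_{2i+1}=4^{j_i}d_{2i-1}$.

By definition $\psi(2d_{2i+1})\le j_i$. Also

$$\psi(\tfrac12d_{2i+1})=\psi(2\cdot4^{j_i-1}d_{2i-1})\ge j_i .$$

This follows from minimality if $j_i>2$, and from $\psi\ge2$ if $j_i=2$. Hence $\psi=j_i$ on the whole interval $[\frac12d_{2i+1},2d_{2i+1}]$.

By (9), the run given by Lemma 3 follows $\nu$. By (9) and (10),

$$\frac{\ell(a_{2i+1})}{\ell(a_{2i})}\le1+\frac{4d_{2i}}{d_{2i+1}}=1+4\cdot2^{-j_i}.$$

Since $j_i=\psi(d_{2i+1})\to\infty$, the run has $q$-order one. $\square$

Theorems 1(b) and 3 together give the main result.

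**Corollary 1** *Let $F$ be of class $C^2$ and satisfy (8), and let $\nu$ be a rule. If (3) holds, all $\delta$-runs following $\nu$ converge $q$-quadratically when $\delta$ is small. If (3) fails, then for every $\delta>0$ some $\delta$-run following $\nu$ has $q$-order one.*

Thus, on such a system, no rule has a worst-case local $q$-order strictly between one and two.

## 5 Lower bounds under the basic assumptions

Without finite type the factor $\frac12$ is lost. We show this for scalar equations. The functions are obtained by the usual interpolation with cutoff functions, as in [5].

**Lemma 4** *Let $0<\xi_{j+1}\le\xi_j/10$, and let $\phi_j$ be affine functions with $\phi_j(\xi_j)=\xi_j+O(\xi_j^3)$ and $\phi_j'=1+O(\xi_j^2)$. There is $f\in C^2(\mathbb R)$ with $f(0)=0$ and $f'(0)=1$ that equals $\phi_j$ near $[\xi_j/2,2\xi_j]$ for every $j$.*

**Proof.** Let $\chi$ be smooth, supported in $[\frac13,3]$, and equal to one near $[\frac12,2]$. Put

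$$f(x)=x+\sum_j\chi(x/\xi_j)(\phi_j(x)-x).$$

The terms have disjoint supports, and the $i$-th derivative of the $j$-th term is $O(\xi_j^{3-i})$ for $i=0,1,2$. So the sum is of class $C^2$ and vanishes at $0$ with its first two derivatives. $\square$

The next bound is not limited to rules. A *strategy* is any deterministic way of choosing $n_k\ge2$ from $x^0$, $H_{-1}$ and all values $f(x^j),f'(x^j)$ with $j\le k$. For example, it may use the current value of $C$.

**Theorem 4** *Let $\nu$ be a rule for which (4) fails, and consider a strategy that always takes $n_k\le\nu(|f(x^k)|)$. For every $\delta>0$ there are $f\in C^2(\mathbb R)$, with $f(0)=0$ and $f'(0)=1$, and a $\delta$-run of this strategy that has $q$-order one.*

**Proof.** We may assume $\delta\le1/100$. Write $h_k=1-H_{k-1}$ and start from $x^0=h_0=\delta$. All iterates will be positive, so $x^k=a_k$. We assign the values of $f$ and $f'$ as the run proceeds, in one of two ways.

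In an *ordinary step* we put $f(a_k)=a_k-a_k^3$ and $f'(a_k)=1$. Then

$$h_{k+1}=h_k^{p_k},\qquad a_{k+1}=h_{k+1}a_k+(1-h_{k+1})a_k^3 .$$

A *jump* is allowed when $h_k\le a_k^2$. We choose $0<\xi\le a_k^3$ and put

$$f(a_k)=\frac{a_k-\xi}{1-h_k},\qquad f'(a_k)=\frac1{1-h_k}.$$

Now $H_{k-1}$ is the exact inverse of $f'(a_k)$. Whatever $n_k$ the strategy takes, $h_{k+1}=h_k$ and $a_{k+1}=\xi$.

An ordinary step multiplies $\ell(h_k)$ by at least $4$ and $\ell(a_k)$ by at most $3$. So a jump becomes allowed after finitely many ordinary steps. We make infinitely many jumps, each followed by at least one ordinary step.

If the $i$-th jump is made at time $k$, we choose $\xi$ so that

$$2^{\nu(\xi-\xi^3)}\,\ell(h_k)\le\ell(\xi)/i .$$

This is possible because $\liminf_{t\to0}2^{\nu(t)}/\ell(t)=0$. The following ordinary step has residual $\xi-\xi^3$ and gives $a_{k+2}\ge h_k^{p_{k+1}}\xi$. Hence $\ell(a_{k+2})\le(1+1/i)\,\ell(a_{k+1})$.

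In every step $0<h_k\le\delta$ and $a_{k+1}\le a_k/10$. Moreover $f(a_k)=a_k+O(a_k^3)$ and $f'(a_k)=1+O(a_k^2)$. Lemma 4 provides a $C^2$ function with these data. $\square$

**Corollary 2** *A rule $\nu$ satisfies (4) if and only if, for every system satisfying the basic assumptions, there is $\delta>0$ such that all $\delta$-runs following $\nu$ converge $q$-quadratically. The same equivalence holds if only $C^2$ systems are admitted.*

**Proof.** Sufficiency is Theorem 1(a). If (4) fails, apply Theorem 4 to the strategy $n_k=\nu(|f(x^k)|)$. In the resulting run $x^k\to0$ and $D_k\to0$. So for every $\delta$, some tail of this run is a $\delta$-run that follows $\nu$ and has $q$-order one. $\square$

If the leading constant in (4) is lowered, the failure can be made stable under perturbation of the initial data. The next theorem includes every constant choice $n_k\ge2$.

**Theorem 5** *Let $\nu$ be a rule with $\nu(t)\le\alpha\log_2\ell(t)$ for some $\alpha<1$ and all small $t$. There is $f\in C^2(\mathbb R)$, with $f(0)=0$ and $f'(0)=1$, such that every neighbourhood of $(0,1)$ contains a nonempty open set of pairs $(x^0,H_{-1})$ whose runs following $\nu$ have $q$-order one.*

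**Proof.** If $\nu$ is unbounded, take $\gamma=2/(1-\alpha)$ and any $p_*>3^\gamma$. If $\nu$ is bounded, take $\alpha=0.1$, $\gamma=1.2$ and $p_*=4$. In both cases, for small $t$,

$$1+\alpha\gamma<\gamma,\qquad3^\gamma<p_*\le2^{\nu(t)}\le\ell(t)^\alpha. \tag{16}$$

Choose integers $J_0<J_1<\cdots$, with $J_0$ large and each $J_i$ large in terms of $J_{i-1}$, as required below. Put $\Lambda_i=\lceil J_i^\gamma\rceil\ge3J_i$ and $\varepsilon_i=10^{-2J_i}$.

We say that $x$ has *level* $j$ if $\frac12\le10^jx\le2$. For $i\ge1$, the levels $J_{i-1}<j\le J_i$ form *block* $i$. At a point of level $j$ in block $i$ we put

$$f(x)=\frac{x-g_j}{1-\varepsilon_i},\qquad
g_j=\begin{cases}0,&j<10\Lambda_{i-1},\\10^{-3j},&10\Lambda_{i-1}\le j\le J_i/3,\\10^{-\Lambda_i},&j>J_i/3.\end{cases}$$

Since $g_j\le10^{-3j}$ and $\varepsilon_i\le10^{-2j}$, Lemma 4 extends $f$ to a $C^2$ function. If $x^k$ has level $j$, then

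$$x^{k+1}=g_j+E_k(x^k-g_j),\qquad p_*\le p_k\le(3j)^\alpha. \tag{17}$$

If $x^{k+1}$ has a level in the same block, then also $D_{k+1}=E_k$.

Fix $i$ and write $J=J_{i-1}$, $\Lambda=\Lambda_{i-1}$. We say that a run *enters* block $i$ at time $k$ if

$$|10^{\Lambda}x^k-1|<10^{-\Lambda},\qquad|10^{2J}D_k-1|<10^{-\Lambda}.$$

For $k=0$ these conditions define a nonempty open set of pairs $(x^0,H_{-1})$, and these sets tend to $(0,1)$ as $i\to\infty$. We follow a run that enters block $i$ through the three parts of the block.

*First part.* Put $\pi_r=p_k\cdots p_{k+r}$ and $\kappa_r=\pi_0+\dots+\pi_r\le\frac43\pi_r$, with $\pi_{-1}=1$ and $\kappa_{-1}=0$. Suppose that $x^{k+s}$ has level $\Lambda+2J\kappa_{s-1}<10\Lambda$ for $0\le s\le r$. This is true for $r=0$. By (17),

$$E_{k+r}=D_k^{\pi_r},\qquad x^{k+r+1}=D_k^{\kappa_r}x^k .$$

Here $\pi_{r-1}\le10\Lambda$ and $p_{k+r}\le30\Lambda$, so $\kappa_r\le400\Lambda^2$. The factors $(1\pm10^{-\Lambda})^{\kappa_r+1}$ are therefore close to one, and $x^{k+r+1}$ has level $\Lambda+2J\kappa_r$. In particular, the first step satisfies

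$$\frac{\ell(x^{k+1})}{\ell(x^k)}=1+O\Big(\frac{Jp_k}{\Lambda}\Big)=1+O(J^{1+\alpha\gamma-\gamma}). \tag{18}$$

Let $x^{k+r+1}$ be the first iterate whose level $j$ is at least $10\Lambda$. Then $j\le801\Lambda^3\le J_i/3$, and $2J\pi_r\ge\frac34(j-\Lambda)\ge0.675j$. Hence

$$E_{k+r+1}\le E_{k+r}^4\le16\cdot10^{-2.7j}\le10^{-2.5j}.$$

*Second part.* Suppose that an iterate has level $j\in[10\Lambda,J_i/3]$ and that its value of $E$ is at most $10^{-2.5j}$. By (17), the next iterate has level $3j$, and its value of $E$ is at most $E^{p_*}\le10^{-2.5\cdot3j}$.

So the level triples until it lies in $(J_i/3,J_i]$. This takes $T$ steps, where $3^T\ge J_i/(2403\Lambda^3)$, and at that time $E\le10^{-p_*^T}$. Since $p_*>3^\gamma$, we obtain $E\le10^{-3\Lambda_i}$ if $J_i$ is large in terms of $\Lambda$.

*Third part.* By (17), the next iterate is $10^{-\Lambda_i}+O(10^{-3\Lambda_i})$. Its level $\Lambda_i$ lies in block $i+1$, and its value of $D$ is

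$$1-\frac{(1-E)(1-\varepsilon_i)}{1-\varepsilon_{i+1}}=10^{-2J_i}+O(10^{-3\Lambda_i}),$$

provided that $2J_{i+1}\ge3\Lambda_i$. Thus the run enters block $i+1$.

By induction the run enters all later blocks. By (16) and (18), it has $q$-order one. $\square$

## 6 An example

Problem 3 of [6] is the equation $z^3=1$, written as two real equations. At each root $z^*$ we have $F''(z^*)(v,v)=6z^*v^2$, so (8) holds. By Corollary 1, the rule

$$n_k=\max\big\{2,\ \lfloor\alpha\log_2\ell(\|F(x^k)\|)\rfloor\big\},\qquad\alpha\ge0,$$

makes all $\delta$-runs $q$-quadratic for small $\delta$ exactly when $\alpha\ge\frac12$.

The choices $n_k=k+1$ and $n_k=\lfloor\sqrt k\rfloor+1$ tested in [6] both have warm-started runs of $q$-order one on this problem. They have $n_0=1$, so we apply Theorem 2 with $n_0=2$ and absorb the first inner iteration into $H_{-1}$.

This does not conflict with the good performance reported in [6], because the runs of Section 4 need specially chosen initial data. Indeed, suppose that (8) holds, $a_k$ is small and $b_k\le a_k^{3/2}$. Then (5)–(7) give $ca_k^2\le a_{k+1}\le3La_k^2$ up to a term $a_k^{5/2}$, with $c>0$, and $b_{k+1}\le(4La_k)^4\le a_{k+1}^{3/2}$. So the run is $q$-quadratic from then on, for any $n_k\ge2$. This applies in particular when $H_{-1}=F'(x^0)^{-1}$.

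Table 1 collects the thresholds for rules, up to additive constants. They bound the number of inner iterations in one outer step that is needed for a $q$-quadratic guarantee. They are not bounds on the total work needed to reach a given accuracy.

| start of the inner iteration | systems | inner iterations at residual $t$ |
|---|---|---|
| fixed $C=\frac12I$ | each system | $\log_2\ln(1/t)$ |
| $X^{(0)}=H_{k-1}$ | each $C^2$ system satisfying (8) | $\frac12\log_2\ln(1/t)$ |
| $X^{(0)}=H_{k-1}$ | worst case under the basic assumptions | $\log_2\ln(1/t)$ |

Table 1.
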